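# The regret of subtractive random forests under noisy and changing preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-choice subtractive random forest of Calvillo, Devroye and Lugosi, a user is shown the topics consumed at two random delays in the past and keeps the better one. We let the user err, with a bias towards the better topic that is at least proportional to the difference in value. The system then becomes a bandit algorithm that keeps no estimates. For a fixed number of equally likely types of topics, and for every law of the delay $Z$, we prove that its worst-case regret after $n$ steps has the exact order $\mathbb E\min(Z,n)\sum_{t<n}r_t^2$, where $(r_t)$ is the renewal sequence of $Z$. A delay law depending only on the number $K$ of types attains the minimax rate $\sqrt{Kn}$ up to logarithmic factors. A law with tail asymptotic to $a/n$ gives logarithmic regret when $a$ is large enough for the instance. Finally, with finitely many types and Pareto delays of index $\alpha$, the system tracks slowly varying deterministic preferences, uniformly and without tuning, if and only if $\alpha<1$.

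## 1 Introduction

A recommendation system has to infer what its user likes from the user's choices. These choices are unreliable, and the tastes behind them drift. Most bandit algorithms deal with this by keeping statistics on every item. The subtractive random forests of Broutin, Devroye, Lugosi and Oliveira [5] keep none: the system draws a random delay and suggests whatever was consumed that long ago. Calvillo, Devroye and Lugosi [6] let the user choose between two such suggestions. For a user who never errs and never changes taste, they gave conditions on the delay under which the consumed topics approach the best ones.

Their concluding section raises two issues. The mechanism cannot be compared directly with bandit algorithms, because the model has no noise. It also has no time-varying preferences. We address both issues without changing the mechanism. Our main result determines the order of its worst-case regret, for a fixed number of types of topics, with no assumption on the delay law.

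### 1.1 A noisy two-choice model

Let $Z$ be a positive integer-valued random variable, with $q_n=\mathbb P(Z=n)$ and $p_n=\mathbb P(Z\ge n)$. The topics are the integers $i\le0$. Their values $U_i\in[0,1]$ are i.i.d. with distribution function $F$, and form the *pool*. Lower values are better. We assume that $F(u)>0$ for all $u>0$.

Put $C_i=i$ for $i\le0$. At time $n\ge1$, the system draws independent copies $Z_n,W_n$ of $Z$, and the user selects $C_n\in\{C_{n-Z_n},C_{n-W_n}\}$. Write
$$V_n=U_{C_n},\qquad A_n=V_{n-Z_n},\qquad B_n=V_{n-W_n}.$$
Let $\mathcal F_n$ contain the pool and the history up to time $n$. The pair $(Z_n,W_n)$ is independent of $\mathcal F_{n-1}$. We write $\mathbb E_n$ for expectation given $\mathcal F_n$.

**Definition.** Let $0<\kappa\le1$. The user is *$\kappa$-reliable* if, whenever $A_n\ne B_n$,
$$\mathbb P\big(V_n=\min(A_n,B_n)\mid\mathcal F_{n-1},Z_n,W_n\big)\ge\frac{1+\kappa|A_n-B_n|}2.\tag{1.1}$$
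The user is *linear* if equality holds.

Subject to (1.1), the choice may depend arbitrarily on the past. The error-free user of [6] is $1$-reliable. The *regret* is
$$\mathrm{Reg}_n=\sum_{t=1}^n\mathbb EV_t.$$
In a *$K$-type pool*, each topic has an independent uniform type in $\{1,\dots,K\}$, which determines its value. Let $\mathrm{Reg}^*_n(K,\kappa)$ be the supremum of the regret over all $K$-type pools and all $\kappa$-reliable users.

The linear user with $\kappa=1$ can be simulated by drawing independent Bernoulli losses with means $A_n,B_n$ and keeping the smaller, with ties broken at random. The system is therefore a $K$-armed bandit algorithm that pulls two arms per round. Charging for both pulls does not affect the order of our upper bounds, since $\sum_{t\le n}\mathbb EA_t\le\mathrm{Reg}_n+\mathbb E\min(Z,n)$.

The renewal sequence of $Z$ is defined by $r_0=1$ and $r_n=\sum_{j=1}^nq_jr_{n-j}$. Set
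$$m_n=\sum_{t=1}^np_t=\mathbb E\min(Z,n),\qquad H_n=\sum_{t=0}^{n-1}r_t,\qquad G_n=\sum_{t=0}^{n-1}r_t^2.$$

### 1.2 Related work

The closest work is [6]. It distinguishes light tails ($\mathbb EZ<\infty$), heavy tails ($\sum p_n^2=\infty$) and the moderate tails in between, and proves consistency results without rates. The one-choice process is studied in [5] and by Hammond and Sheffield [10]. The sum $\sum r_t^2$ and the representation of that process as a moving average of martingale differences come from the analysis in [10]. We add the drift caused by the user's choices to this representation.

Other simple reinforcement rules are known to learn. Laslier and Laslier [14] study urns that reinforce the winner of a comparison. Celis, Krafft and Vishnoi [7] and Lazarsfeld and Alistarh [15] bound the regret of imitation in large populations. Gadat, Panloup and Saadane [9] bound the regret of Narendra–Shapiro schemes. In our setting a single past choice can carry a fixed share of the sampling weight at all times, so there is no large population or small step size to exploit.

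Learning from noisy comparisons is the dueling bandit problem [17]. Our linear user corresponds to the linear link of [1]. The benchmarks for bandit regret are $\sqrt{Kn}$ in the worst case [2] and $\log n$ on a fixed instance [13]. We measure changing preferences by their total variation, as in [3]. The use of a slowly decaying memory for tracking goes back to Bousquet and Warmuth [4], whose algorithm mixes entire past weight vectors under full information.

Our exponential martingales are modelled on Kimura's fixation formula [12]. The argument of Section 6 is in the spirit of the renormalization of Newman and Schulman [16].

### 1.3 Results

#### Worst-case regret

**Theorem 1.** *For every delay law, $K\ge2$, $0<\kappa\le1$ and $n\ge1$,*
$$\frac1{128}\min\Big(n,\frac{m_nG_n}\kappa\Big)\le\mathrm{Reg}_n^*(K,\kappa)\le5K^2\min\Big(n,\frac{m_nG_n}\kappa\Big).$$

The factor $m_n$ measures how often suggestions come directly from the pool. The factor $G_n$ is the expected number of common points of two independent renewal processes before time $n$. It accounts for the rounds wasted on comparing a topic with itself.

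We say that $Z$ has *Pareto tails of index $\alpha$* if $q_nn^{1+\alpha}$ lies between two positive constants for all $n\ge1$.

**Corollary 2.** *Fix $K\ge2$ and $\kappa$. Then $\mathrm{Reg}^*_n(K,\kappa)=o(n)$ if and only if $\mathbb EZ=\infty$. For Pareto tails of index $\alpha$,*
$$\mathrm{Reg}_n^*(K,\kappa)\asymp\begin{cases}n^{1-\alpha}&\text{if }0<\alpha<1/2,\\ \sqrt n\,\log n&\text{if }\alpha=1/2,\\ n^\alpha&\text{if }1/2<\alpha<1.\end{cases}$$

The best index thus lies exactly on the boundary between the moderate and heavy tails of [6].

#### Many types

The dependence on the pool can be sharpened under a regularity condition. For $0<\alpha<1$ and $Q\ge1$, call the delay law *$(\alpha,Q)$-regular* if
$$r_n\le r_t\le Q(n/t)^{1-\alpha}r_n\qquad\text{for all }1\le t\le n.$$
Examples are the laws $q_n=c/n^{1+\alpha}$ with $\alpha<1$, and the law with renewal sequence $r_t=(1+Kt)^{-1/2}$ (see Section 2).

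**Theorem 3.** *(i) For every delay law and $K\ge2$,*
$$\mathrm{Reg}_n^*(K,\kappa)\ge\frac1{44}\min\Big(n,\frac{Kn}{\kappa m_n}\Big).$$
*(ii) For an $(\alpha,Q)$-regular law, any pool, any $\kappa$-reliable user, $n\ge2$ and $1/n\le u\le1/2$,*
$$\mathrm{Reg}_n\le2un+\frac{C(\alpha,Q)}\kappa\,(\log n)^2\Big(\log\frac2{F(u)}\Big)^{1+2/\alpha}\Big(m_nG_n+\frac n{F(u)\,m_n}\Big).$$

Take $u=1/n$ and $2\le K\le n$. For regular laws, Theorems 1 and 3 then determine $\mathrm{Reg}_n^*(K,\kappa)$ up to powers of $\log n$, uniformly in $K$ and $\kappa$. For the law with $r_t=(1+Kt)^{-1/2}$ they give
$$\mathrm{Reg}^*_n(K,\kappa)\le C\kappa^{-1}\sqrt{Kn}\,(\log n)^8\qquad(n\ge K\ge2),\tag{1.2}$$
with an absolute constant $C$. This is the minimax rate up to logarithmic factors, and the law depends on neither $n$ nor $\kappa$.

For uniform values, which is configuration (iii) of [6], take $q_n=c/n^{1+\alpha}$ with $\alpha<1$ and $u=\min(1/2,m_n^{-1/2})$. The regret is then at most $n^{\max(1-\alpha,(1+\alpha)/2)}$ up to logarithmic factors.

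#### A fixed gap

Let $\mathrm{Mis}_n=\sum_{t\le n}\mathbb P(V_t>0)$ be the expected number of mistakes. Clearly $\mathrm{Reg}_n\le\mathrm{Mis}_n$.

**Theorem 4.** *Suppose that $U_0=0$ with probability $\mu\in(0,1)$ and that $U_0\ge\Delta>0$ otherwise.*

*(i) If $(r_t)$ is nonincreasing, in particular if $(p_n)$ is positive and log-convex, then for every $\kappa$-reliable user,*
$$\mathrm{Mis}_n\le\frac{18\,m_n}{\kappa\Delta\mu}\sum_{t=1}^ne^{-\kappa\Delta\mu m_t/16}.$$
*(ii) If $U_0\in\{0,\Delta\}$, the user is linear and $\kappa\Delta\le1/4$, then for every delay law,*
$$\mathrm{Mis}_n\ge\frac{1-\mu}2\max\big(m_n,\;ne^{-4\kappa\Delta\mu m_n}\big).$$

For $p_n=a/(n+a-1)$ we have $m_n=a\log n+O(1)$. The regret is therefore $O(\log n)$ when $a\kappa\Delta\mu>16$. In the setting of (ii), it grows polynomially when $a\kappa\Delta\mu<1/4$. The log-convex tail $p_n=\int_0^1(1+(n-1)z)^{-1}dz$ gives regret $O(\log^2n)$ on every instance with a gap, without tuning.

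#### Changing preferences

Consider $K$ equally likely types, and let $\chi_t$ be the type of $C_t$. Suppose that type $a$ has a deterministic value $u_t(a)\in[0,1]$ at time $t$. Condition (1.1) now refers to the current values $A_t=u_t(\chi_{t-Z_t})$, $B_t=u_t(\chi_{t-W_t})$ and $V_t=u_t(\chi_t)$. Define
$$\mathrm{Dyn}_n=\sum_{t=1}^n\big(\mathbb EV_t-\min_au_t(a)\big),\qquad\Gamma_n=\sum_{t=1}^{n-1}\max_a|u_{t+1}(a)-u_t(a)|.$$

**Theorem 5.** *Let $Z$ have Pareto tails of index $\alpha>0$, and fix $K\ge2$ and $\kappa$.*

*(i) If $\alpha<1$, there are $\sigma=\sigma(\alpha)>0$ and $C<\infty$ such that, for all $n$, all $(u_t)$ and all $\kappa$-reliable users,*
$$\mathrm{Dyn}_n\le Cn\Big(\frac{1+\Gamma_n}n\Big)^\sigma.$$
*(ii) If $\alpha\ge1$, there is $c>0$ such that for every $n$, some sequence $(u_t)$ with a single change gives $\mathrm{Dyn}_{2n}\ge cn$ for the error-free user.*

Thus, for $\alpha<1$, one fixed system has vanishing average regret against the currently best type whenever $\Gamma_n=o(n)$.

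### 1.4 Summary

The table collects the results for the laws $q_n=c/n^{1+\alpha}$ simulated in [6], with $K$ and $\kappa$ fixed.

| | $\alpha>1$ | $1/2<\alpha<1$ | $\alpha=1/2$ | $\alpha<1/2$ |
|---|---|---|---|---|
| Order of worst-case regret (Thm. 1) | $n$ | $n^\alpha$ | $\sqrt n\log n$ | $n^{1-\alpha}$ |
| Regret on a fixed instance (Thm. 4) | can be linear | $O(n^{1-\alpha})$ | $O(\sqrt n)$ | $O(n^{1-\alpha})$ |
| Tracks slow changes (Thm. 5) | no | yes | yes | yes |

Section 2 collects renewal estimates. Section 3 develops the main tool and proves Theorem 1 and the other lower bounds for static preferences. Sections 4, 5 and 6 prove Theorems 3(ii), 4(i) and 5.

## 2 The one-choice model

The chain $n,\,n-Z_n,\dots$ visits $t\in[1,n]$ with probability $r_{n-t}$, and it leaves the positive integers exactly once. Hence
$$\sum_{t=1}^nr_{n-t}p_t=1.\tag{2.1}$$
The product $m_nH_n$ contains all the terms $r_ip_t$ with $i+t\le n$, and only terms with $i+t\le2n$. Therefore
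$$n\le m_nH_n\le2n,\qquad\max(m_n,n/m_n)\le m_nG_n\le2n,\tag{2.2}$$
where we used $H_n^2/n\le G_n\le H_n$. The sequence $n/m_n$ is nondecreasing and tends to infinity. If $(r_t)$ is nonincreasing, then (2.1) also gives
$$r_{n-1}\le1/m_n.\tag{2.3}$$

**Lemma 6.** *If $\mathbb EZ=\infty$, then $m_nG_n=o(n)$. For Pareto tails of index $\alpha\in(0,1)$, we have $m_n\asymp n^{1-\alpha}$ and $H_n\asymp n^\alpha$. Moreover, $G_n$ is of order $1$, $\log n$ or $n^{2\alpha-1}$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$.*

*Proof.* If $\mathbb EZ=\infty$, then $r_t\to0$ by the renewal theorem [8]. Since $H_n\to\infty$, we get $G_n=o(H_n)$, and (2.2) gives the first claim.

For Pareto tails, the order of $m_n$ is immediate, and that of $H_n$ follows from (2.2). Choose an integer $k$ with $H_{kn}\ge2H_n$ for all $n$. By the Cauchy–Schwarz inequality,
$$G_{kn}-G_n\ge H_n^2/(kn)\ge cn^{2\alpha-1}.$$
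Together with $G_n\ge1$, this gives the lower bounds.

For the upper bounds, let $z=e^{-1/n+i\vartheta}$ with $|\vartheta|\le\pi$. Then
$$\mathrm{Re}\Big(1-\sum_jq_jz^j\Big)\ge\sum_jq_j\max\Big(1-e^{-j/n},\frac{1-\cos j\vartheta}2\Big)\ge c\,(n^{-\alpha}+|\vartheta|^\alpha).$$
The last step uses the terms $j\ge n$ and the terms $j\le\pi/|\vartheta|$. Since $\sum r_tz^t=(1-\sum q_jz^j)^{-1}$, Parseval's identity gives $G_n\le C\int_0^\pi(n^{-\alpha}+\vartheta^\alpha)^{-2}d\vartheta$. This has the stated order. ∎

Corollary 2 follows from Theorem 1, Lemma 6 and the bound $m_nG_n\ge n/\mathbb EZ$.

To check the examples of Section 1.3 we use Kaluza's theorem [11]. It says that if $(a_n)_{n\ge0}$ is positive and log-convex with $a_0=1$, then $1/\sum a_nz^n=1-\sum_{n\ge1}a'_nz^n$ with all $a_n'\ge0$.

By (2.1), $(1-z)\sum r_nz^n=1/\sum p_{n+1}z^n$. So $(r_t)$ is nonincreasing whenever $(p_n)$ is positive and log-convex. This covers $q_n=c/n^{1+\alpha}$, since sums of log-convex sequences are log-convex. For this law with $\alpha<1$, (2.3) gives $r_n\le Cn^{\alpha-1}$. With $k$ as above, $knr_n\ge H_{kn}-H_n\ge H_n$ gives a matching lower bound. The law is therefore regular.

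Next, take $a_t=(1+Kt)^{-1/2}$. Since $\sum a_t=\infty$, the $a'_n$ sum to one, and they form a delay law with $r_t=a_t$. This law is $(1/2,1)$-regular. For $n\ge K$ it satisfies $\sqrt{n/K}\le H_n\le3\sqrt{n/K}$ and $G_n\le2+\log n$. Hence $m_n\asymp\sqrt{Kn}$, and Theorem 3(ii) implies (1.2).

## 3 Worst-case regret

The proofs rest on two facts. Any randomness in a comparison comes with a proportional drift towards the better topic. The expected total drift up to time $n$ is at most $m_n$. Together they bound the total noise.

### 3.1 Drift and noise

Let $(X_t)_{t\ge1}$ be adapted, with values in $[0,1]$. Let $\iota_t\in[0,p_t]$ be $\mathcal F_0$-measurable. We call $\iota_t$ the *import* at time $t$. Define
$$Y_t=\iota_t+\sum_{j=1}^{t-1}q_jX_{t-j},\qquad d_t=X_t-Y_t,\qquad b_t=\mathbb E_{t-1}d_t,\qquad\xi_t=d_t-b_t.$$
Then $Y_t\in[0,1]$ and $|d_t|,|\xi_t|\le1$. Solving the renewal equation $X_t=\sum_{j<t}q_jX_{t-j}+\iota_t+d_t$ gives
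$$X_x=h_x+\sum_{t=1}^xr_{x-t}b_t+N_x,\qquad h_x=\sum_{t=1}^xr_{x-t}\iota_t,\qquad N_x=\sum_{t=1}^xr_{x-t}\xi_t.\tag{3.1}$$
Summing the same equation over $t\le n$ gives
$$M_n:=\sum_{t=1}^n(\iota_t+d_t)=\sum_{t=1}^np_{n-t+1}X_t\in[0,m_n].\tag{3.2}$$

We say that $X$ has *advantage* $s>0$ if $b_t\ge s\,\mathbb E_{t-1}d_t^2$ for all $t$. In that case, orthogonality of the $\xi_t$ and (3.2) yield
$$\sum_{x=1}^n\mathbb EN_x^2\le G_n\sum_{t=1}^n\mathbb E\xi_t^2\le\frac{G_n}s\sum_{t=1}^n\mathbb Eb_t\le\frac{m_nG_n}s.\tag{3.3}$$

A *ramp of width $w\in(0,1]$* is a function $g$ on $[0,1]$ that equals $1$ on $[0,u]$, equals $0$ on $[u+w,1]$, and is linear in between, for some $u\in[0,1-w]$. With a ramp we associate
$$X_t=g(V_t),\qquad\iota_t=\sum_{i\le0}q_{t-i}\,g(U_i).$$

**Lemma 7.** *Let the user be $\kappa$-reliable and let $g$ be a ramp of width $w$. Let $v_t$ be the variance of $g(A_t)$ given $\mathcal F_{t-1}$. Then $b_t\ge\kappa wv_t$, and $X$ has advantage $\kappa w/2$.*

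*Proof.* Given $\mathcal F_{t-1}$, the variables $g(A_t)$ and $g(B_t)$ are i.i.d. with mean $Y_t$. Since $g$ is nonincreasing and $1/w$-Lipschitz, (1.1) gives
$$b_t\ge\frac\kappa2\,\mathbb E_{t-1}\big[|A_t-B_t|\,|g(A_t)-g(B_t)|\big]\ge\frac{\kappa w}2\,\mathbb E_{t-1}\big(g(A_t)-g(B_t)\big)^2=\kappa wv_t.$$
Also $d_t^2\le(g(A_t)-Y_t)^2+(g(B_t)-Y_t)^2$, so $\mathbb E_{t-1}d_t^2\le2v_t$. ∎

For a ramp, $h_x=\sum_{i\le0}\omega_{x,i}\,g(U_i)$, where $\omega_{x,i}=\sum_{t=1}^xr_{x-t}q_{t-i}$. These weights satisfy
$$\sum_{i\le0}\omega_{x,i}=1,\qquad\omega_{x,i}\le r_{x-i},\qquad\sum_{x=1}^n\sum_{i\le0}\omega_{x,i}^2\le m_nG_n.\tag{3.4}$$
The first statement is (2.1). The second, noted in [6], follows from the recursion for $r$. For the third, put $\gamma_i=\sum_{t=1}^nq_{t-i}$, so that $\gamma_i\le1$ and $\sum_{i\le0}\gamma_i=m_n$. Young's convolution inequality gives $\sum_{x\le n}\omega_{x,i}^2\le G_n\gamma_i^2\le G_n\gamma_i$.

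### 3.2 The upper bound

**Proposition 8.** *For every delay law, pool and $\kappa$-reliable user, and every ramp $g$ of width $w$,*
$$\sum_{x=1}^n\mathbb P\big(g(V_x)=0\big)\le\frac{3\,m_nG_n}{\kappa w\,(\mathbb Eg(U_0))^2}.$$

*Proof.* Let $\mu=\mathbb Eg(U_0)=\mathbb Eh_x$. Since $b_t\ge0$, (3.1) shows that $X_x=0$ implies $(h_x-\mu)+N_x\le-\mu$. The two summands are centred and orthogonal. By (3.4) and (3.3), their variances, summed over $x\le n$, are at most $m_nG_n/4$ and $2m_nG_n/(\kappa w)$. Chebyshev's inequality completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Order the values of the types as $0=u_1\le\dots\le u_K$. If $w_j=u_{j+1}-u_j>0$, let $g_j$ be the ramp that falls between $u_j$ and $u_{j+1}$. Then $\mathbb Eg_j(U_0)=j/K$ and $V_x=\sum_jw_j\mathbf 1\{g_j(V_x)=0\}$. By Proposition 8,
$$\mathrm{Reg}_n\le\frac{3m_nG_n}\kappa\sum_{j\ge1}\frac{K^2}{j^2}\le\frac{5K^2m_nG_n}\kappa.$$
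The bound $\mathrm{Reg}_n\le n$ is trivial. ∎

### 3.3 Lower bounds

In this subsection the user is linear, and $U_0$ equals $0$ with probability $\mu$ and $\Delta$ otherwise. Put $\beta=\kappa\Delta$ and $X_t=\mathbf 1\{V_t=0\}$. With $v_t=Y_t(1-Y_t)$, a direct calculation gives
$$b_t=\beta v_t,\qquad\mathbb E_{t-1}d_t^2=v_t+(1-2Y_t)b_t\in\big[(1-\beta)v_t,\,(1+\beta)v_t\big].\tag{3.5}$$

*Proof of the lower bound in Theorem 1.* Take $\mu=1/K$ and $\Delta=\min(1,m_nG_n/(32\kappa n))$. By (2.2), $\beta\le1/16$.

Fix $x$, and for $0\le t\le x$ put $\Pi_t=h_x+\sum_{y=1}^tr_{x-y}d_y$. This is the value at $x$ of the sequence that agrees with $X$ up to time $t$ and has $d_y=0$ afterwards. Hence $\Pi_t\in[0,1]$. Since $\Pi_{t-1}b_t\ge0$,
$$1\ge\mathbb E\Pi_x^2-\mathbb E\Pi_0^2\ge\sum_{t=1}^xr_{x-t}^2\,\mathbb Ed_t^2\ge\frac12\sum_{t=1}^xr_{x-t}^2\,\mathbb Ev_t.$$
Summing over $x\le2n$ gives $G_n\sum_{t\le n}\mathbb Ev_t\le4n$. By (3.1) and (2.2),
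$$\sum_{x=1}^n\mathbb EX_x\le\mu n+\beta H_n\sum_{t=1}^n\mathbb Ev_t\le\frac n2+\frac{8\beta n^2}{m_nG_n}\le\frac{3n}4.$$
Thus $\mathrm{Reg}_n\ge\Delta n/4$, which implies the claim. ∎

*Proof of Theorem 4(ii).* We have $\mathbb E_{t-1}(1-X_t)=(1-Y_t)(1-\beta Y_t)$ and $\mathbb E(1-Y_t)\ge(1-\mu)p_t$. This gives $\mathrm{Mis}_n\ge\frac34(1-\mu)m_n$.

Let $\lambda=4\beta\le1$. The inequality $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$, together with (3.5), gives $\mathbb E_{t-1}e^{-\lambda d_t}\ge1$. Conditioning on the pool and applying Jensen's inequality, we get $\mathbb Ee^{-\lambda M_t}\ge e^{-\lambda\mu m_t}$.

The function $\varphi(z)=1-e^{-\lambda z}$ is concave and vanishes at $0$. Since $0\le M_t\le m_t$, it follows that
$$\frac{\mathbb EM_t}{m_t}\le\frac{\mathbb E\varphi(M_t)}{\varphi(m_t)}\le\frac{\varphi(\mu m_t)}{\varphi(m_t)}=1-e^{-\lambda\mu m_t}\frac{\varphi((1-\mu)m_t)}{\varphi(m_t)}\le1-(1-\mu)e^{-\lambda\mu m_t}.$$
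By (3.2), $\sum_{t\le n}(m_t-M_t)\le m_n\sum_{t\le n}(1-X_t)$. As $tm_n/n\le m_t\le m_n$ for $t\le n$, we conclude that $\mathrm{Mis}_n\ge\frac12(1-\mu)ne^{-\lambda\mu m_n}$. ∎

*Proof of Theorem 3(i).* Apply Theorem 4(ii) with $\mu=1/K$ and $\Delta=\frac14\min(1,K/(\kappa m_n))$. It gives $\mathrm{Reg}_n\ge\Delta n/(4e)$, and $16e<44$. ∎

## 4 Many types

Proposition 8 loses the square of the proportion of good topics in the pool. To avoid this loss, we first show that their share doubles repeatedly. At each doubling we relax the meaning of "good" slightly. In this section, constants depend only on $\alpha$ and $Q$.

**Proposition 9.** *Let the delay law be $(\alpha,Q)$-regular and the user $\kappa$-reliable. For $0<u\le1/2$, $\mu=F(u)$ and $n\ge1$,*
$$\sum_{2n<x\le4n}\mathbb P(V_x\ge2u)\le\frac C{\kappa u}\Big(\log\frac2\mu\Big)^{1+2/\alpha}\Big(m_nG_n+\frac n{\mu m_n}\Big).$$

*Proof.* Put $\rho=r_{4n}$, $Q'=4Q/\alpha$ and $J=\lceil\log_2(4Q'/\mu)\rceil$. Regularity gives
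$$H_\ell\le1+Q'n\rho\Big(\frac{\ell-1}n\Big)^\alpha\qquad(1\le\ell\le n).\tag{4.1}$$
By monotonicity, any $\ell$ distinct terms of $(r_t)$ sum to at most $H_\ell$. Also $G_{4n}\le4G_n$ and $m_{4n}\le4m_n$.

We may assume that $n\ge128Q'Jm_n$, since otherwise the trivial bound $2n$ suffices. Then $H_n\ge n/m_n\ge2$. With $L=\lfloor n/J\rfloor\ge n/(2J)$, (4.1) yields
$$\rho\ge\frac1{2Q'm_n},\qquad L\rho\ge32.$$

Let $w=u/(J+1)$ and $s=\kappa w/2$. For $0\le j\le J$, let $g_j$ be the ramp that falls between $u+jw$ and $u+(j+1)w$. We mark the associated processes with a superscript $j$. They have advantage $s$, and $X_x^j>0$ implies $X_x^{j+1}=1$. Put
$$c_t^j=\iota_t^j+b_t^j,\qquad\Sigma_t^j=\sum_{y=1}^tc_y^j,\qquad t_j=n+jL,\qquad a_j=2^{j-1}\rho\mu m_n.$$
The process $\Sigma^j$ is predictable and nondecreasing, and $\mathbb E_{t-1}(\xi_t^j)^2\le c_t^j/s$. Define the events
$$\mathcal B_j=\{\rho\,\Sigma^j_{t_j}\ge a_j\}.$$
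Let $a^*=(64Q'J)^{-1/\alpha}$, and let $k$ be the first index with $a_k>a^*$. Since $a_0\ge\mu/(4Q')$, we have $k\le J$ and $t_k\le2n$.

With $\gamma_i$ as in Section 3.1, $\Sigma_n^0\ge\sum_i\gamma_i\mathbf 1\{U_i\le u\}$. This sum has mean $\mu m_n$ and variance at most $\mu m_n$. Hence
$$\mathbb P(\mathcal B_0^c)\le\frac4{\mu m_n}.\tag{4.2}$$
Now fix $j<k$. Let $I=(t_j,t_{j+1}]$ and $\bar X=L^{-1}\sum_{x\in I}X_x^j$.

*Step 1: drift produces good topics.* By (3.1),
$$\bar X=\sum_{t\le t_{j+1}}\psi_t(c_t^j+\xi_t^j),\qquad\psi_t=\frac1L\sum_{x\in I,\,x\ge t}r_{x-t}\le\frac{H_n}L\le\frac{4J}{m_n}.$$
Moreover, $\psi_t\ge\rho$ for $t\le t_j$. For $0\le z\le s/2$ we have
$$\mathbb E_{t-1}e^{-z\xi_t^j}\le e^{z^2c_t^j/s}\le e^{zc_t^j/2}.$$
With $\lambda=sm_n/(8J)$, it follows that
$$\mathbb E\exp\Big(-\lambda\sum_t\psi_t\big(\xi_t^j+c_t^j/2\big)\Big)\le1.$$
The sum in the exponent equals $\bar X-\frac12\sum_t\psi_tc_t^j$. On $\mathcal B_j$ it is at most $\bar X-a_j/2$. By Markov's inequality,
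$$\mathbb P\big(\mathcal B_j\cap\{\bar X<a_j/4\}\big)\le e^{-\lambda a_j/4}\le\frac{32J}{sm_na_j}.\tag{4.3}$$

*Step 2: good topics produce more drift.* Suppose that $\bar X\ge a_j/4$ and that $\mathcal B_{j+1}$ fails. Then there is a set $I'\subset I$ of $\ell=\lceil a_jL/4\rceil$ times at which $X^{j+1}=1$. Since $a_j\le a^*$, (4.1) gives $H_\ell\le1+n\rho/(64J)\le L\rho/16$. Therefore
$$\sum_{x\in I'}\sum_{t\le x}r_{x-t}c_t^{j+1}\le H_\ell\,\Sigma^{j+1}_{t_{j+1}}\le\frac{L\rho}{16}\cdot\frac{2a_j}\rho\le\frac\ell2.$$
By (3.1), $\sum_{x\in I'}N_x^{j+1}\ge\ell/2$. Consequently $\sum_{x\in I}(N_x^{j+1})^2\ge\ell/4\ge a_jL/16$.

Define $\tilde N$ like $N^{j+1}$, but with the martingale differences $\xi_t^{j+1}\mathbf 1\{\rho\Sigma_t^{j+1}<a_{j+1}\}$. Outside $\mathcal B_{j+1}$, the two processes agree on $I$. The variances of the new differences sum to at most $2a_j/(\rho s)$, so $\sum_{x\in I}\mathbb E\tilde N_x^2\le2a_jG_{2n}/(\rho s)$. Thus
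$$\mathbb P\big(\{\bar X\ge a_j/4\}\setminus\mathcal B_{j+1}\big)\le\frac{32G_{2n}}{\rho sL}\le\frac{CJm_nG_n}{sn}.\tag{4.4}$$

*Step 3: conclusion.* Adding (4.2) to the sum of (4.3) and (4.4) over $j<k$ gives
$$\mathbb P(\mathcal B_k^c)\le\frac Cs\Big(\frac J{\mu m_n}+\frac{J^2m_nG_n}n\Big).$$
Let $2n<x\le4n$. On $\mathcal B_k$ we have $\sum_{t\le x}r_{x-t}c_t^k\ge a^*$. If also $V_x\ge2u$, then $X_x^k=0$, and so $N_x^k\le-a^*$. By (3.3), the sum in the proposition is at most
$$2n\,\mathbb P(\mathcal B_k^c)+\frac{16\,m_nG_n}{s(a^*)^2}.$$
Since $1/s=2(J+1)/(\kappa u)$ and $J\le C\log(2/\mu)$, the claim follows. ∎

*Proof of Theorem 3(ii).* We have
$$V_x\le2u+\sum_{i\ge0:\,2^iu\le1/2}2^{i+1}u\,\mathbf 1\{V_x\ge2^{i+1}u\},$$
and the sum has $O(\log n)$ terms. Cover $(2,n]$ by $O(\log n)$ intervals $(2n',4n']$ with $n'\le n$. Apply Proposition 9 to each interval and each level $2^iu$, using that $F$, $m_nG_n$ and $n/m_n$ are nondecreasing. The times $x=1,2$ contribute at most $2$. ∎

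## 5 A fixed gap

When there is a gap, a mistake forces the partial sums of $(d_t)$ below their running maximum. We show that deep excursions below the maximum are exponentially rare.

*Proof of Theorem 4(i).* Let $X_t=\mathbf 1\{V_t=0\}$, $s=\kappa\Delta/2$ and $\lambda=s/2$. By Lemma 7, $X$ has advantage $s$ and $b_t\ge2sY_t(1-Y_t)$. In particular,
$$\mathbb E_{t-1}e^{-\lambda d_t}\le1-\lambda b_t+\lambda^2b_t/s=1-\lambda b_t/2.\tag{5.1}$$
Put $S_t=\sum_{y=1}^td_y$, $S_t^*=\max_{0\le y\le t}S_y$ and $D_t=S_t^*-S_t$. Write $d_t^-=\max(-d_t,0)$. By (3.2), $S_n^*\le m_n$.

We have $D_t=(D_{t-1}-d_t)^+$ and $S_t^*-S_{t-1}^*=(D_{t-1}-d_t)^-$. Since $1\le e^{-z}+z$,
$$e^{\lambda D_t}\le e^{\lambda(D_{t-1}-d_t)}+\lambda(S_t^*-S_{t-1}^*).$$
Take expectations, apply (5.1) and sum over $t\le n$. This gives $\sum_{t\le n}\mathbb E[b_te^{\lambda D_{t-1}}]\le2m_n$. Furthermore, $\mathbb E_{t-1}d_t^-\le Y_t(1-Y_t)\le b_t/(2s)$ and $e^{\lambda D_t}\le2e^{\lambda D_{t-1}}$. Hence
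$$\sum_{t=1}^n\mathbb E\big[d_t^-e^{\lambda D_t}\big]\le\frac{2m_n}s.\tag{5.2}$$

Now suppose that $X_x=0$ and $h_x\ge\mu/2$. Since $r$ is nonincreasing, for $0<z<1$ the set $\{1\le t\le x:r_{x-t}>z\}$ is an interval $(y(z),x]$. By (3.1),
$$-\frac\mu2\ge\sum_{t=1}^xr_{x-t}d_t=\int_0^1\big(S_x-S_{y(z)}\big)\,dz.$$
Let $\tau$ be the last time in $[0,x]$ with $S_\tau=S_x^*$. The integrand has two lower bounds:
$$S_x-S_{y(z)}\ge-D_x,\qquad S_x-S_{y(z)}\ge S_x-S_{\max(\tau,y(z))}\ge-\sum_{\max(\tau,y(z))<t\le x}d_t^-.$$
The first shows that $D_x\ge\mu/2$. Use it for $z\le\mu/(4D_x)$, and use the second for larger $z$. We obtain
$$\frac\mu4\le\sum_{\tau<t\le x}d_t^-\,\mathbf 1\Big\{r_{x-t}>\frac\mu{4D_x}\Big\}\le\sum_{\tau<t\le x}d_t^-\,e^{\lambda D_x-\lambda\mu m_{x-t+1}/4},$$
where the last step uses (2.3).

For $\tau<t\le x$ we have $D_x=D_t-(S_x-S_t)$. Substitute this, and then extend the sum to all $1\le t\le x$. By (5.1), $\mathbb E_te^{-\lambda(S_x-S_t)}\le1$. Therefore
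$$\mathbb P(X_x=0,\;h_x\ge\mu/2)\le\frac4\mu\sum_{t=1}^xe^{-s\mu m_{x-t+1}/8}\,\mathbb E\big[d_t^-e^{\lambda D_t}\big].$$

Finally, $h_x$ is a weighted average of independent Bernoulli$(\mu)$ variables. By (3.4) and (2.3), the weights are at most $1/m_x$. Chernoff's bound gives $\mathbb P(h_x<\mu/2)\le e^{-\mu m_x/8}$. Summing over $x\le n$ and using (5.2),
$$\mathrm{Mis}_n\le\Big(1+\frac{8m_n}{s\mu}\Big)\sum_{t=1}^ne^{-s\mu m_t/8}\le\frac{18m_n}{\kappa\Delta\mu}\sum_{t=1}^ne^{-\kappa\Delta\mu m_t/16}.\qquad∎$$

## 6 Changing preferences

Late in the process, the pool is sampled too rarely to supply a type that has just become the best. The type must be recovered from earlier periods in which it was good, and these periods may be placed arbitrarily. We handle this by induction over time scales.

Until the proof of Theorem 5(ii), assume Pareto tails of index $\alpha<1$. Put
$$\delta=\frac{\min(\alpha,1-\alpha)}{20},\qquad\gamma=\alpha+5\delta<1,\qquad\zeta=\frac{\delta(1-\gamma)}2.$$
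Constants, including the large constant $L_0$, may depend on the delay law, $K$ and $\kappa$. Fix an integer $L\ge L_0$, and let
$$\beta=L^{-2\delta},\qquad\phi(y)=y+\beta y(1-y).$$
A *block of length $\ell$* is an interval $(i\ell,(i+1)\ell]$ with $i\ge0$. Let $\mathcal T$ be any deterministic union of blocks of length $L$. It will be the set of times at which a given group of types is preferred.

### 6.1 A comparison process

For a block $I$ of length $\ell$ and $0\le f\le p_\ell$, define a binary process $X^{I,f}$ on $I$ as follows. It vanishes outside $\mathcal T$. For $t\in I\cap\mathcal T$, given its past, it equals $1$ with probability
$$\phi\Big(f+\sum_{y\in I,\,y<t}q_{t-y}X_y^{I,f}\Big).\tag{6.1}$$
We use two properties of this process.

*Domination.* Suppose that, on $I\cap\mathcal T$, the conditional success probabilities of another binary process are at least (6.1) evaluated at its own past. Then that process stochastically dominates $X^{I,f}$. Indeed, $\phi$ is increasing, so the two can be coupled one step at a time.

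*Thinning.* For $0\le\theta\le1$,
$$\mathbb EX_t^{I,\theta f}\ge\theta\,\mathbb EX_t^{I,f}.\tag{6.2}$$
To see this, let each $t\in I\cap\mathcal T$ independently draw two arrows with probability $\beta$, and one arrow otherwise. Each arrow independently points to an earlier $y\in I$ with probability $q_{t-y}$, to a source with probability $f$, and nowhere otherwise. Since $\phi(y)=(1-\beta)y+\beta(1-(1-y)^2)$, the indicators of having a path to the source have the law of $X^{I,f}$. Keeping each arrow into the source with probability $\theta$ produces $X^{I,\theta f}$. Any given path to the source survives with probability $\theta$, which proves (6.2).

Define scales by $\ell_0=L$ and $\ell_{j+1}=\lceil\ell_j^\delta\rceil\,\ell_j$, and put $f_j=\ell_j^{-\gamma}$. For large $L_0$ we have $f_j\le p_{\ell_j}$. Let
$$\varepsilon_j=\sup_I\frac1{\ell_j}\sum_{t\in I\cap\mathcal T}\mathbb P\big(X_t^{I,f_j}=0\big),$$
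where $I$ ranges over the blocks of length $\ell_j$.

**Lemma 10.** $\sup_j\varepsilon_j\le CL^{-\zeta}$.

*Proof.* For $j=0$ it suffices to consider $I=(0,L]\subset\mathcal T$. The process $X^{I,f_0}$ has the form of Section 3.1, with constant import $f_0$. It satisfies (3.5), so it has advantage $\beta/2$. For $x\ge L^{1-\delta}$, Lemma 6 gives $h_x=f_0H_x\ge cL^{-6\delta}$. It also gives $m_LG_L\le CL^{1-20\delta}\log L$. Since $X_x=0$ implies $N_x\le-h_x$, (3.3) yields
$$\varepsilon_0\le L^{-\delta}+CL^{12\delta+2\delta-20\delta}\log L\le2L^{-\delta}.$$

For the induction step, write
$$\ell=\ell_j,\qquad k=\lceil\ell^\delta\rceil,\qquad\theta=k^{-\gamma},\qquad\eta=k^{-(1-\gamma)/2}.$$
Then $f_{j+1}=\theta f_j$ and $\theta\eta=1/(k\eta)\ge1/k$. Run $X^{I,f_{j+1}}$ on a block $I$ of length $k\ell$, and reveal its $k$ sub-blocks of length $\ell$ from left to right. Call a sub-block *rich* if it contains at least $(\varepsilon_j+\eta)\ell$ points of $\mathcal T$. Say that it *ignites* if the process has at least $\theta\eta\ell/2$ ones in it.

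If $I'$ is rich, then $X^{I',f_j}$ has at least $\eta\ell$ ones in expectation. By (6.2), $X^{I',f_{j+1}}$ has at least $\theta\eta\ell$. The number of ones never exceeds $\ell$. By domination, $I'$ therefore ignites with conditional probability at least $\theta\eta/2$, whatever happened before it. The expected number of rich sub-blocks not preceded by an ignition is thus at most $2/(\theta\eta)=2k\eta$.

At every later time in $I$, an ignited sub-block contributes at least
$$\frac\ell{2k}\cdot c\,(k\ell)^{-1-\alpha}\ge c'\ell^{-\alpha-3\delta}\ge f_j$$
to the argument of $\phi$. By domination, each later sub-block contains at most $\varepsilon_j\ell$ zeros in $\mathcal T$, in conditional expectation. A sub-block that is not rich always contains at most $(\varepsilon_j+\eta)\ell$ such zeros. Adding these contributions gives
$$\varepsilon_{j+1}\le\varepsilon_j+3\eta\le\varepsilon_j+3\ell_j^{-\zeta}.$$
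Since $\ell_j\ge2^jL$ and $\zeta\le\delta$, the lemma follows. ∎

### 6.2 Proof of Theorem 5

**Proposition 11.** *Let $L_0\le L\le\sqrt n$ and $\mathcal T\subset[1,n]$. Let $\mathcal S$ be a nonempty set of types, $X_t=\mathbf 1\{\chi_t\in\mathcal S\}$ and $Y_t=\sum_{j\ge1}q_jX_{t-j}$. If $\mathbb E_{t-1}X_t\ge\phi(Y_t)$ for all $t\in\mathcal T$, then*
$$\sum_{t\in\mathcal T}\mathbb P(X_t=0)\le CnL^{-\zeta}.$$

*Proof.* Choose $j$ with $\ell_j\le n^{1-\delta}<\ell_{j+1}$. Since $\ell_{j+1}\le2\ell_j^{1+\delta}$, we have $\ell_j\ge n^{1-2\delta}/2$ and $f_j\le2n^{-\alpha-3\delta}$.

With probability at least $1-e^{-n/(8K)}$, at least $n/(2K)$ topics in $(-n,0]$ have their type in $\mathcal S$. On this event the pool contributes at least $cn^{-\alpha}\ge f_j$ to $Y_t$ for every $t\le n$. Then $X$ dominates $X^{I,f_j}$ on each block $I\subset[1,n]$ of length $\ell_j$. At most $n^{1-\delta}$ times lie outside these blocks. The sum is therefore at most $n\varepsilon_j+n^{1-\delta}+ne^{-n/(8K)}$, and Lemma 10 applies. ∎

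*Proof of Theorem 5(i).* Let $L=\lfloor(n/(1+\Gamma_n))^{1/2}\rfloor$ and $\varepsilon=L^{-\delta}$. We may assume that $L\ge L_0$, since otherwise the claim is trivial. For large $L_0$ we have $\kappa\varepsilon\ge\beta$.

Call a block of length $L$ in $[1,n]$ *calm* if the variation of $(u_t)$ within it is at most $\varepsilon$. At most $\Gamma_n/\varepsilon$ blocks are not calm. In a calm block, sort the types by their values at its first time. Let $\mathcal S$ consist of the types below the first gap that exceeds $3\varepsilon$, or of all types if there is no such gap. Throughout the block, every type in $\mathcal S$ is within $3K\varepsilon$ of the best value, and is better than every type outside $\mathcal S$ by at least $\varepsilon$. By (1.1), at every time $t$ of the block,
$$\mathbb E_{t-1}X_t\ge Y_t^2+(1+\kappa\varepsilon)Y_t(1-Y_t)\ge\phi(Y_t).$$

For each of the at most $2^K$ sets $\mathcal S$, apply Proposition 11 to the union of the calm blocks that produce it. We obtain
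$$\mathrm{Dyn}_n\le L+L\Gamma_n/\varepsilon+3K\varepsilon n+2^KCnL^{-\zeta}.$$
The first two terms sum to at most $L^{1+\delta}(1+\Gamma_n)\le nL^{\delta-1}$. This proves the claim with $\sigma=\zeta/2$. ∎

*Proof of Theorem 5(ii).* Give type $1$ the value $0$ and all other types the value $1$ up to time $n$. Exchange the two values afterwards. Let $\iota_t=\sum_{i\le0}q_{t-i}\mathbf 1\{\chi_i\ne1\}$. Given the pool, the error-free user selects type $1$ at all times up to $2n$ with probability
$$\prod_{t\le n}(1-\iota_t^2)\prod_{n<t\le2n}(1-\iota_t)^2.$$
The event $\chi_0=1$ has probability $1/K$. On it, $\iota_t\le\min(1-q_1,p_t)$ for all $t$. Since $p_t=O(1/t)$, the product is bounded below uniformly in $n$. Hence, with probability bounded away from zero, each of the last $n$ steps costs $1$. ∎

## 7 Conclusion

For a fixed number of types, the worst-case regret of the two-choice subtractive mechanism is governed by the single quantity $m_nG_n$, whatever the delay law. Suitable delays bring it within logarithmic factors of the minimax bandit rate. Pareto delays of index below one also let it follow slowly changing preferences.

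### 7.1 Perspectives and open problems

The exponent $\sigma$ in Theorem 5 is small, and we do not know its optimal value. That theorem also requires finitely many types. For uniformly distributed values we prove only an upper bound on the regret. Finally, (1.1) orders the topics along one scale. It would be interesting to know what the system does when preferences are cyclic, since the two-choice urn of [14] can then fail to converge.

## Appendix

| Symbol | Meaning |
|---|---|
| $q_n,\ p_n,\ r_n$ | law, tail and renewal sequence of the delay |
| $m_n,\ H_n,\ G_n$ | partial sums of $p_t$, $r_t$ and $r_t^2$ |
| $A_t,\ B_t,\ V_t$ | values of the two suggestions and of the selected topic |
| $\iota_t,\ b_t,\ \xi_t$ | import, drift and noise of a process $X$ |
| $h_x,\ N_x$ | contributions of the import and the noise to $X_x$ |
| $\Gamma_n$ | total variation of the preferences |
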